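# Connected $k$-Median Clustering with Exactly Balanced Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider connected $k$-median clustering under the equal-population requirement of districting. The input is a metric on $n$ vertices, an unrelated connected graph on the same vertices, and an integer $k$ dividing $n$. Each of the $k$ clusters must be connected and must serve exactly $n/k$ vertices. As in the overlapping model of Eube et al. and of Chatterjee, Rezvan and Vakilian, a cluster may also pass through vertices that it does not serve, and it pays for them. The algorithms of those papers give no control over cluster sizes.

We give a randomized polynomial-time $\log^{O(1)}n$-approximation for every graph and every metric. It opens exactly $k$ centers and meets the size requirement exactly. The problem is $\Omega(\log n)$-hard to approximate, and its configuration LP has an unbounded integrality gap. Our algorithm instead computes a flow in a node-weighted network and rounds it to clusters one binary digit at a time.

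## 1 Introduction

Districts should be compact, contiguous and equal in population. Since Hess et al. [HWS+65], compactness has often been measured by distances to district centers. Contiguity is expressed through an adjacency graph, and the resulting models are solved by integer programming [VBL22].

The *connected $k$-median* problem captures the first two requirements. Eube et al. [ELR+25] proved that it is $\Omega(n^{1-\varepsilon})$-hard to approximate with disjoint clusters. They therefore allowed clusters to overlap, charged a vertex once for each cluster containing it, and obtained an $O(k^2\log n)$-approximation. Chatterjee, Rezvan and Vakilian [CRV26], who cite school redistricting as a motivation, used a configuration LP to obtain ratio $O(\log^2 n)$ with $O(k\log n)$ centers.

This paper adds the third requirement. Some overlap is unavoidable here, because it is NP-hard even to decide whether a graph splits into disjoint connected parts of equal size [DF85]. We keep the objective of the overlapping model. In addition, every vertex must be *served* by one of the clusters containing it, and every cluster must serve the same number of vertices.

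**Our contributions.** We show that the three requirements can be met together at a polylogarithmic loss in cost.

- **Exact balance.** We obtain a $\log^{O(1)}n$-approximation on general graphs, with exactly $k$ centers that each serve exactly $n/k$ vertices. To our knowledge, no nontrivial guarantee was known for this problem.
- **Comparison with disjoint districts.** Whenever a partition into $k$ disjoint connected districts of equal size exists, our cost is also within this factor of the best such partition.

The exponent of the logarithm is large, and we have not tried to optimize it.

### 1.1 Technical Overview

One could try the configuration LP of [CRV26] with configurations that serve $U=n/k$ vertices. Consider, however, two tight cliques of sizes $U+1$ and $2U-1$ that are far apart. Each has a fractional partition of negligible cost, while every integral solution pays the distance between them. Exact balance depends on remainders modulo $U$, which this LP does not see.

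We use flows to move these remainders. Our network has a node $(v,c)$ of weight $d(v,c)$ for every vertex $v$ and every possible center $c$. Flows may merge at a node for free, but each outgoing branch pays the weight of the node. The reason is that one cluster can collect many small surpluses through an expensive vertex, whereas many clusters with small deficits must each pay to cross it.

To find a cheap flow, we buy nodes until no cheap set of further nodes can shorten distances much, except at a small part of the current solution. The nodes of the optimum form such a cheap set. Hence most of the current solution can be rerouted as in the optimum, and its cost falls geometrically. We do this for every weight threshold and combine the results, so that few sinks depend on heavy nodes.

A flow does not yet give a cheap clustering. A cluster that collects one unit along a long path must contain the whole path, and each vertex of the path pays its distance to the final center. We therefore assemble clusters from packets of doubling mass, and let a packet of mass $m$ cross only $m\log^{O(1)}n$ vertices. Longer paths are interrupted at stations, where a different packet takes over. The main difficulty is to form these packets without charging an expensive vertex to many clusters.

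### 1.2 Related Work

**Connected clustering.** The closest works are [ELR+25] and [CRV26]. From the latter we take the idea of reaching connected sets through a rooted node-weighted tree oracle. Connected $k$-center and related objectives are studied in [DEL+24, ER25]. Chen et al. [CCD+26] pack disjoint compact districts so as to maximize coverage.

**Clustering with size constraints.** Without connectivity, tree embeddings give an $O(\log k)$-approximation for capacitated $k$-median [ABM+19]; see [DL26] for algorithms that violate a constraint by a factor $1+\varepsilon$. Goemans and Williamson [GW95] partition a metric into trees of equal size and small total edge length.

**Network design.** Our oracle rests on LP rounding for node-weighted buy-at-bulk [CHKS10, GH26]. Several other steps adapt known ideas:

- Pairing demands and moving one to the other comes from the cost-distance algorithm of [MMP08].
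- Rounding flows digit by digit is standard [Coh95].
- The growth argument in Lemma 3.2 is related to the analysis of greedy spanners [ADD+93, HHT23].
- The nested matchings in Section 3.5 come from online metric matching [KP93, KMV94].

## 2 Preliminaries and Problem Statement

**Problem Statement.** We are given a metric $(V,d)$, a connected graph $G=(V,E)$, and an integer $k$ dividing $n=|V|$. Let $U=n/k$. A *balanced connected clustering* consists of distinct centers $c_1,\dots,c_k$, sets $S_i\ni c_i$ with $G[S_i]$ connected, and a partition of $V$ into sets $P_i\subseteq S_i$ of size $U$. We minimize
$$\sum_{i=1}^k\sum_{v\in S_i}d(v,c_i),$$
and write $\mathrm{OPT}$ for the optimum. We may assume that $U\ge2$ and that $n$ exceeds a suitable constant. The notation $\tilde O$ hides factors $\log^{O(1)}n$.

**Remark 1 (Hardness).** The Set Cover hardness of [GPS11, ELR+25] persists, even for $k=2$. Join each element to the sets containing it, and join two new vertices $a,b$ to all sets. Put $a$ and the elements in one group, and $b$ and the sets in another. Pad the groups to equal size with leaves at $a$ and $b$. Distances are $1$ between groups and $n^{-2}$ within them. A cover of size $t$ gives cost at most $t+1$. Conversely, a clustering of cost $t<U$ has one center in each group. Every element then either pays $1$ or is adjacent to a set that pays $1$, which gives a cover of size at most $t$. So a ratio of $o(\log n)$ is NP-hard to achieve.

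**Remark 2 (Scaling).** The optimum is within a factor $n^2$ of some distance. We can therefore guess $B_0\in[\mathrm{OPT},2\mathrm{OPT}]$ from polynomially many candidates. Add $B_0/n^2$ to all nonzero distances and take this amount as the unit. Now nonzero distances are at least $1$, and the optimum is at most $B:=2n^2$. It suffices to find a clustering of cost $\tilde O(B)$.

**The network.** The network $\mathcal N$ has node set $V\times V$. The node $x=(v,c)$ has *vertex* $v$, *label* $c$ and *weight* $w(x)=d(v,c)$. We identify $v$ with its *home node* $(v,v)$. There is an edge between $(u,c)$ and $(v,c)$ for each $uv\in E$. There is also an edge, called a *spoke*, between $(v,c)$ and $(v,v)$ for each $c\ne v$. An edge $xy$ whose ends have labels $c,c'$ has length
$$\ell(xy)=d(c,c')+\frac{w(x)+w(y)}{U}.$$
Every length is at least $1/n$. The cost of a flow $f$ is
$$\mathrm{cost}(f)=\sum_x w(x)\max\{1,\deg^+(x)\}+\sum_{e}\ell(e)f(e),$$
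where nodes and out-degrees refer to the directed support of $f$. We call the second sum the *length* of $f$.

A *serving flow* is an integral flow in $\mathcal N$ with supply $1$ at each home node and with $k$ sinks of demand $U$ each. The sinks are home nodes and may coincide.

**Our Results.**

**Theorem 1.** *There is a randomized polynomial-time algorithm that, with high probability, computes a balanced connected clustering of cost at most $\log^{O(1)}n\cdot\mathrm{OPT}$.*

Theorem 1 follows by applying the next two theorems to each guess in Remark 2 and keeping the cheapest clustering found.

**Theorem 2.** *A serving flow of cost $\tilde O(B)$ can be computed in polynomial time with high probability.*

**Theorem 3.** *Given a serving flow $f$, a balanced connected clustering of cost $\tilde O(\mathrm{cost}(f))$ can be computed in polynomial time with high probability.*

## 3 Computing a Cheap Flow

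In this section we prove Theorem 2. Lemmas 3.1, 3.2 and 3.4 apply to any undirected network with $n^{O(1)}$ nodes, nonnegative node weights, edge lengths at least $1/n$, and designated *terminals* of weight zero. In $\mathcal N$ the terminals are the home nodes.

For a node set $N$, let $d_N$ be the distance between terminals in the subgraph induced by $N$ and the terminals, truncated at $n^3$. This is a metric. A solution of cost $\tilde O(B)$ uses no truncated distance.

We use the sparse covers of Awerbuch and Peleg [AP90]. For every graph with $n^{O(1)}$ nodes and edge lengths, and every $r>0$, there is a family of node sets with the following properties, where $a=O(\log n)$:

- Each set induces a subgraph of diameter at most $ar$.
- Each node lies in at most $a$ sets.
- Any two nodes at distance at most $r$ lie in a common set.

We call such a family an *$r$-cover*.

### 3.1 The Oracle: Shallow Trees with a Quota

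**Lemma 3.1.** *There are a value $\beta=O(\log^2n)$ and a polynomial-time oracle with the following guarantee. Its input is a terminal $\rho$, a multiset $X$ of $n^{O(1)}$ terminals, an integer $q\ge1$, and $r,C>0$. Suppose that some subgraph of weight at most $C$ contains $q$ members of $X$ within distance $r$ of $\rho$. Then the oracle returns a subgraph of weight at most $\beta C$ that contains at least $q/\beta$ members of $X$ within distance $\beta r$ of $\rho$.*

The proof is in Appendix A. A call *succeeds* if its output has these properties. In every call, the nodes already bought are given weight zero.

### 3.2 Networks without Cheap Shortcuts

**Lemma 3.2.** *There is a value $\alpha=\tilde O(1)$ with the following property. Given a node set $N$, a nonzero measure $\mu$ on the terminals, $B'>0$ and $\varepsilon>0$, we can compute in polynomial time a set $N'\supseteq N$ with $w(N'\setminus N)=\tilde O(B'/\varepsilon)$. For every node set $H$ with $w(H)\le B'$, there is a set $Z$ of terminals, carrying at most an $\varepsilon$ fraction of $\mu$, such that*
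$$d_{N'}(u,v)\le\alpha\, d_{N\cup H}(u,v)\qquad\text{for all terminals }u,v\notin Z.$$

It is important that $\alpha$ does not depend on $\varepsilon$.

*Proof.* Let $\tau$ be the number of terminals, and normalize $\mu$ to total mass $1$. Put $1+\lfloor\tau\mu(v)\rfloor$ tokens on each terminal $v$, which makes at most $2\tau$ tokens. We treat the scales $r=2^i/n\le2n^3$, $i\ge0$, one after another. Let $s=O(\log n)$ be their number, and let $\theta=asB'/(\varepsilon\tau)$.

Fix $r$ and let $R=\beta ar$. Balls and distances below refer to the current network, without truncation. The *rank* of a terminal is the largest $t$ such that, for all $0\le i\le t$, its ball of radius $iR$ contains at least $2^i$ terminals. Ranks never decrease and are at most $\log_2\tau$. Call $v$ *eligible for $\rho$* if its rank is at most that of $\rho$ and its distance from $\rho$ exceeds $2R\log_2\tau$.

For every $\rho$ and $q$, call the oracle on the tokens eligible for $\rho$, with radius $ar$ and budget $\theta q$. Whenever a call succeeds, buy its output and start again.

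Suppose a purchase brings an eligible terminal $v$ of rank $t$ within distance $R$ of $\rho$. The old balls of radius $tR$ around $v$ and $\rho$ are disjoint, and each contains at least $2^t$ terminals. Both now lie within distance $(t+1)R$ of $v$, so the rank of $v$ increases. A purchase costs at most $\beta^2\theta$ per token reached. The total weight bought over all scales is therefore $O(s\beta^2\theta\tau\log\tau)=\tilde O(B'/\varepsilon)$.

Now fix $H$, and consider the moment when scale $r$ ends. Take an $r$-cover of the subgraph induced by $N\cup H$ and the terminals. For each set $K$ of the cover that contains a terminal, let $\rho_K$ be a terminal of maximum rank in $K$. Add to $Z$ the terminals of $K$ that are eligible for $\rho_K$. They carry at most $w(K\setminus N)/\theta$ tokens, since otherwise a call would succeed. Over all sets and scales, $Z$ carries at most $saB'/\theta=\varepsilon\tau$ tokens. Hence $\mu(Z)\le\varepsilon$.

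Let $u,v\notin Z$ be distinct with $d_{N\cup H}(u,v)<n^3$; the other cases are trivial. Choose a scale $r$ with $r/2\le d_{N\cup H}(u,v)\le r$ and a set $K$ containing both. Neither is eligible for $\rho_K$, so both are within distance $2R\log_2\tau$ of it. Thus $\alpha=8\beta a\log_2\tau$ suffices. ∎

### 3.3 Choosing the Sinks

Fix an optimal clustering $(c_l^*,S_l^*,P_l^*)_{l\le k}$, and let $H^*=\{(v,c_l^*):v\in S_l^*,\ l\le k\}$. Then $w(H^*)\le B$. A vertex $v\in P_l^*$ reaches $c_l^*$ by a spoke of length at most $2d(v,c_l^*)$, followed by a path whose length is at most $2/U$ times the cost of $S_l^*$. These $n$ routes have total length at most $4B$.

A *grouping* is a partition of $V$ into sets $P_1,\dots,P_k$ of size $U$, together with vertices $c_1,\dots,c_k$ that need not be distinct. Its cost in a metric is the sum, over all $j$ and $v\in P_j$, of the distance from $v$ to $c_j$.

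The cheapest grouping in a given metric can be approximated within $O(\log n)$ with high probability. To do so, embed the metric into a random dominating tree with expected stretch $O(\log n)$ [FRT04]. On the tree, minimize $\sum_e\ell_e|n_e-Uk_e|$ by dynamic programming, where $n_e$ and $k_e$ count the vertices and centers below the edge $e$. Keep the best of $O(\log n)$ trials.

**Lemma 3.3.** *With high probability we can compute a node set $N^\circ$ of weight $\tilde O(B)$ and a grouping of cost $\tilde O(B)$ in $d_{N^\circ}$.*

*Proof.* Start with $N=\emptyset$ and any grouping, which costs at most $n^4$. Let $\Phi$ be the cost of the current grouping in $d_N$. For every $j$ and $v\in P_j$, add measure $d_N(v,c_j)$ to both $v$ and $c_j$. Apply Lemma 3.2 with $B'=B$ and $\varepsilon=\delta/2$, where $\delta$ is fixed below. The set $Z$ that corresponds to $H^*$ has $\mu(Z)\le\delta\Phi$. We show that $d_{N'}$ admits a cheap grouping.

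Keep the groups whose centers lie in $Z$. Let $Y$ be their union and $C_Y$ the multiset of their centers. These groups cost at most $\delta\Phi$. Write $d'=d_{N\cup H^*}$, and let $\|\cdot\|$ be the transportation norm of $d'$.

The numbers $|P_j\cap P_l^*|/U$ form a fractional matching of $C_Y$ into the set $C^*$ of optimal centers. By the triangle inequality, its cost is at most $(\delta\Phi+4B)/U$. So there is an integral matching of $C_Y$ onto some $C'\subseteq C^*$ of no larger cost. It follows that
$$\|\mathbf 1_Y-U\mathbf 1_{C'}\|\le2\delta\Phi+4B,\qquad\text{and hence}\qquad \|\mathbf 1_{V\setminus Y}-U\mathbf 1_{C^*\setminus C'}\|\le2\delta\Phi+8B.$$
By integrality, $V\setminus Y$ splits into groups of size $U$ around $C^*\setminus C'$ within the latter cost.

In these new groups, represent each vertex of $Z$ by its old center, which lies outside $Z$. Every other vertex represents itself. This adds at most $\delta\Phi$ to the cost. Move the center of each new group to its nearest representative, which at most doubles the cost. All representatives and centers now lie outside $Z$, so Lemma 3.2 applies to their distances. After adding back the kept groups and the distances to the representatives, we have a grouping whose cost in $d_{N'}$ is at most
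$$2\alpha(3\delta\Phi+8B)+2\delta\Phi.$$

Take $\delta$ to be a small multiple of $1/(\alpha\log n)$. An $O(\log n)$-approximate grouping in $d_{N'}$ then costs at most $\Phi/2+\tilde O(B)$. We repeat this $O(\log n)$ times, buying weight $\tilde O(B)$ each time. ∎

### 3.4 Filling Slots from a Larger Supply

The next lemma allows some supplies to remain unused. Unused supplies contribute nothing to the current cost, so we must first find the useful ones and give them measure.

**Lemma 3.4.** *Let $S$ (the slots) and $T$ (the supplies) be multisets of $n^{O(1)}$ terminals, and let $B'\ge1$ be given. Suppose that some node set $H$ and injection $o:S\to T$ satisfy $w(H)\le B'$ and $\sum_s d_H(s,o(s))\le B'$. Then with high probability we can compute a node set $N$ and an injection $g:S\to T$ with $w(N)+\sum_s d_N(s,g(s))=\tilde O(B')$.*

*Proof.* Let $\delta$ be a small multiple of $1/\alpha$. Start with $N=\emptyset$ and proceed in phases. In each phase, let $g$ be a cheapest injection in $d_N$, let $\mu_s=d_N(s,g(s))$, and let $\Phi=\sum_s\mu_s$. Stop if $\Phi\le B'/\delta^2$. Supplies outside $g(S)$ are called *spare*.

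**Step 1: Reserving spare supplies.** Consider each scale $M=2^i/n\le2\Phi$, $i\ge0$. Form a set $X_M$ by including each slot independently with probability $\min\{1,\kappa\mu_s\log n/(\delta M)\}$, for a large constant $\kappa$. With high probability, $|X_M|=\tilde O(\Phi/M)$.

Let $\theta_M=aB'M/(\delta\Phi)$. For every $\rho$ and $q$, make two oracle calls with radius $2a\delta M$ and budget $\theta_Mq$. One call is on the slots of $X_M$ not yet paired at this scale. The other is on the spare supplies not yet paired at this scale. Whenever both succeed, buy both outputs, pair $\lceil q/\beta\rceil$ of the reached slots with reached supplies, and start again.

Partners are within distance $4a\beta\delta M$. The weight bought at this scale is at most $2\beta^2\theta_M|X_M|=\tilde O(B')$.

**Step 2: Applying Lemma 3.2.** Define a measure as follows:

- For every slot $s$, add $\mu_s$ to both $s$ and $g(s)$.
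- For every scale $M$ and every $s\in X_M$, add $M$ to both $s$ and $g(s)$.
- For every supply paired at scale $M$, add $M$ to that supply.

The total is $\tilde O(\Phi)$. So Lemma 3.2 buys weight $\tilde O(B')$ and leaves a set $Z$ of measure at most $\delta^2\Phi$. This ends the phase.

**Step 3: Analysis.** Call a slot $s$ *bad* if $s$ or $g(s)$ lies in $Z$. Say that $s'$ follows $s$ if $o(s')=g(s)$. This relation divides the slots into cycles and paths. If a path $P$ starts at the slot $s$, then $t_P:=o(s)$ is spare. For a cycle or path $P$, let $\Phi_P=\sum_{s\in P}\mu_s$.

Discard $P$ if $\Phi_P=0$, if $\sum_{s\in P}d_H(s,o(s))>\delta\Phi_P$, or if its bad slots contribute more than $\delta\Phi_P$ to $\Phi_P$. The discarded values $\Phi_P$ sum to at most $2\delta\Phi$.

Give each remaining path the scale $M$ with $M/2<\Phi_P\le M$. With high probability, its shortest prefix of $\mu$-value at least $\delta M$ contains a slot $s_P\in X_M$. Following the path backwards shows that $d_{N\cup H}(s_P,t_P)\le2\delta M$.

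Discard $P$ if neither $s_P$ nor $t_P$ is paired at scale $M$. To count these paths, take a $2\delta M$-cover of the subgraph induced by $N\cup H$ and the terminals. Since Step 1 has stopped, a set $K$ of the cover contains at most $w(K\setminus N)/\theta_M$ such pairs $(s_P,t_P)$. So there are at most $\delta\Phi/M$ such paths, and we lose at most $\delta\Phi$ per scale.

Also discard $P$ if $s_P$ is bad, or if $t_P$ is paired at scale $M$ and lies in $Z$. Each such path contributes $M$ to the measure of $Z$, so we lose at most $\delta^2\Phi$.

Every remaining path claims one supply: the partner of $s_P$ at scale $M$ if there is one, and $t_P$ otherwise. A supply is claimed $O(\log n)$ times. Keep only the claimant with the largest $\Phi_P$. The surviving paths and cycles have total value $\Omega(\Phi/\log n)$.

We now change $g$ on the survivors:

- On a path, $s_P$ takes the claimed supply. Every later slot that is not bad takes $g(s')$, where $s'$ is the preceding slot that is not bad.
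- On a cycle, the latter rule is applied to every slot that is not bad.

All other slots keep their supplies, and the result is an injection.

The slot $s_P$ pays at most $4a\beta\delta M$ or $2\alpha\delta M$. The other new pairs have both ends outside $Z$, and their distances in $d_{N\cup H}$ sum to at most $2\delta\Phi_P$. The unchanged slots of $P$ pay at most $3\delta\Phi_P$. So the new cost of $P$ is $O(\alpha\delta)\Phi_P\le\Phi_P/2$.

Each phase therefore multiplies $\Phi$ by at most $1-\Omega(1/\log n)$, and $O(\log^2n)$ phases suffice. ∎

### 3.5 Proof of Theorem 2

Take the grouping $(c_j,P_j)$ of Lemma 3.3, and let $B_1=\tilde O(B)$, with $B_1\ge B$, bound its cost and $w(N^\circ)$. The vertices $c_j$ will be the sinks. It remains to control the out-degrees.

For $i\ge0$, let $\mathcal N_i$ be the part of $\mathcal N$ induced by the nodes of weight at most $2^i$. Place $U$ slots at each sink and one supply at each home node. For each $j$, also attach to $c_j$ a path with two edges of length $1/n$. Its middle node, the *gate* of $j$, has weight $2^i$. Its far end is a terminal holding $U$ dummy supplies.

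**This instance has a solution of weight and length $O(B_1)$.** Call $v\in P_j\cap P_l^*$ *light* if $S_l^*$ costs at most $2^i$ and a fixed shortest path from $v$ to $c_j$ in $N^\circ$ stays in $\mathcal N_i$. A path that leaves $\mathcal N_i$ has length at least $2^i/U$. So at most $2B_1U/2^i$ vertices are not light.

Give the pair $(j,l)$ the value $1/U$ for each light vertex in $P_j\cap P_l^*$. This is a fractional matching. Charge a matched pair $U$ times the distance from $c_j$ to $c_l^*$ in $(N^\circ\cup H^*)\cap\mathcal N_i$, and charge an unmatched $j$ the amount $2^i$. The fractional matching costs $O(B_1)$, and so does some integral matching in its support. If $j$ is matched to $l$, fill its slots with $P_l^*$, routed through $c_l^*$. Otherwise buy its gate and use its dummies.

**Solving each threshold.** Lemma 3.4 gives a node set $N_i$ and an injection, with weight and length at most some $B_2=\tilde O(B)$ that does not depend on $i$. We take $B_2\ge B$.

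Suppose a dummy of $j$ fills a slot of another sink. Then some slot of $j$ is not filled by a dummy of $j$, and we exchange the two supplies. The length does not grow, because the dummy passes through $c_j$. After all such exchanges, every sink whose gate was not bought is filled by real vertices.

Use the thresholds $i=0,\dots,I$, where $I=O(\log n)$ is least with $2^I>B_2$. Let $D_i$ be the set of sinks whose gates were not bought at any of the thresholds $i,\dots,I$, and let $D_{-1}=\emptyset$. These sets increase with $i$, and $D_I$ contains all sinks. At most $B_2/2^i$ gates are bought at threshold $i$, so
$$|D_i\setminus D_{i-1}|\le4B_2/2^i.$$
Let $M_i$ be the matching between vertices and the slots of $D_i$ obtained at threshold $i$.

**Combining the thresholds.** We build matchings $M_i'$ that cover exactly the slots of $D_i$, starting from $M'_{-1}=\emptyset$. In $M'_{i-1}\cup M_i$, each slot of $D_i\setminus D_{i-1}$ starts an alternating path that ends at a vertex unmatched by $M'_{i-1}$. These paths are disjoint, and augmenting along them gives $M'_i$. By induction, both $M'_i$ and this family of paths have length at most $(i+1)B_2$.

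Let $V_i$ be the set of newly matched vertices. The sets $V_i$ partition $V$. The alternating paths route $V_i$ to the sinks of $D_i\setminus D_{i-1}$ inside $N_0\cup\dots\cup N_i$, without using gates. Take a minimum-length integral flow for this task whose support is a forest.

In a directed forest, $\sum_x\max\{0,\deg^+(x)-1\}$ is at most the number of nodes of out-degree zero. Here all such nodes are sinks, and all weights are at most $2^i$. The flow therefore costs at most
$$2(i+1)B_2+2^i|D_i\setminus D_{i-1}|=\tilde O(B).$$
The sum of these $I+1$ flows is a serving flow of cost $\tilde O(B)$. ∎

## 4 Rounding the Flow

In this section we prove Theorem 3. Choose $J$ so that $\eta:=U/2^J\in(1/16,1/8]$. Let $m_j=2^j\eta$ and $L=\lceil\log_2n\rceil+4$, so that $J\le L$. Each vertex has one unit of divisible mass. We restore integrality at the end.

### 4.1 Pieces and Diagrams

All walks, trees and digraphs below are made of *copies* of nodes of $\mathcal N$. A copy inherits its vertex, label and weight. Copies of adjacent nodes may be joined by an edge of the original length. Copies of the same node may be joined by an edge of length zero.

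A *diagram* is such a digraph, together with a flow to $k$ sinks of demand $U$. Its cost is defined as for flows, and includes the weights of the sinks. We always delete arcs without flow, and nodes other than sinks that no flow touches.

A *piece* $p$ is a rooted tree that carries mass on some non-root copies of home nodes. It is *positioned* at a node of the diagram that copies the same node as its root. The pieces at a node form its *pile*, and the masses of the piles are the supplies of the flow. We use the following notation and terms.

- $S(p)$ is the set of vertices of the non-root nodes of $p$.
- The *weight* of $p$ is the total weight of its non-root nodes.
- The *charge* of $p$ is its weight plus the sum, over its nodes, of mass times distance to the root.
- $\Delta(p)=\sum_{v\in S(p)}d(v,c)$, where $c$ is the label of the root.
- $p$ is *free* if its root has only one child.

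A piece does not pay for its root, so many pieces can share one expensive node.

A state has *level $j$* if the mass of every vertex totals $1$, every piece has mass $m_i$ for some $i\le j$, and all pile masses and flow values are multiples of $m_j$. After sorting by decreasing mass, each pile can then be cut into *packets* of mass exactly $m_j$. An arc or pile is *odd* if its flow or mass is an odd multiple of $m_j$. If $j<J$, the pile at a node is odd exactly when the node meets an odd number of odd arcs.

To *move* a packet along a walk, we identify the roots of its pieces with the first node of a copy of the walk. The last node of the walk becomes the root. The result is a single free piece.

Every operation below carries some mass $m'$ from its position to a new one along a walk of some length $t$. Any new non-root nodes lie on this walk. If their total weight is $\omega$, we call $\omega+m't$ the *expense* of the operation. Lengths dominate distances between labels. Hence, if $p$ is the resulting piece,
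$$\text{the total charge grows by at most }\omega+m't,\quad\text{and }\textstyle\sum\Delta\text{ grows by at most }\omega+|S(p)|\,t.\tag{1}$$

**Lemma 4.1.** *From a serving flow $f$ we can construct a state of level $0$ whose diagram is an oriented forest in $\mathcal N$. Every piece has $|S(p)|=O(1)$, and at most $1/4$ of the mass of each vertex lies in pieces that are not free. The cost of the diagram, the total charge and $\sum_p\Delta(p)$ are all $O(\mathrm{cost}(f))$.*

The proof is in Appendix B.

### 4.2 Pairing Packets on a Forest

**Lemma 4.2.** *Consider a state of level $j<J$ whose diagram has cost $F$. Let $\Theta$ be a set of arcs that contains all odd arcs and forms a forest when directions are ignored. Suppose that every node with an outgoing arc in $\Theta$ has a nonempty pile or an incoming arc in $\Theta$. Then moves of total expense $O(F)$ lead to a state of level $j+1$. The diagram gains no arc, and its cost does not increase.*

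*Proof.* Root each tree of $\Theta$ arbitrarily. Call an arc *upward* if it points from child to parent.

*Forward moves.* A node with an empty pile and an upward parent arc has an incoming arc from a child. Link one such arc to the parent arc. This divides the upward arcs into directed paths that start at distinct nonempty piles. For every path whose last arc is odd, move one packet along it and reduce the flow by $m_j$. Afterwards each node has at most two odd incoming arcs, namely its linked arc and its parent arc.

*Pairing.* Process the nodes from the leaves upwards. A node receives one open path through each odd child arc. If its parent arc is odd, it sends up one open path. That path starts at a packet of its own pile if the pile is nonempty, and otherwise extends a received path. The node joins the other received paths in pairs. If one path is left, it ends at a further packet of the pile, which exists by parity.

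We obtain arc-disjoint paths that cover the odd arcs and end at distinct packets. For each path, move the packet at one end to the other end. Each arc of the path changes by $\pm m_j$, so all flows stay nonnegative and all arcs and piles become even. The two directions change the length of the flow by opposite amounts, and we choose one that does not increase it.

A node $x$ lies on at most $\deg^+(x)+2$ of these paths, and at most one forward move leaves it. The added weight is thus at most $4F$. Each of the two steps contributes at most $F$ in mass times distance. ∎

An *in-forest* is a diagram in which every tree is directed toward a root, and the roots are the $k$ sinks.

**Lemma 4.3.** *The diagram in Lemma 4.1 can be replaced by an in-forest of cost $O(L\cdot\mathrm{cost}(f))$, with the same pieces.*

*Proof.* Apply Lemma 4.2 for $j=0,\dots,J-1$, taking $\Theta$ to be the whole diagram. In each of the $k$ final packets, identify the roots to obtain one tree.

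The roots of these trees have total weight $O(\mathrm{cost}(f))$. Indeed, a node $x$ of positive weight is not a sink. So each packet at $x$ sends $U$ units of flow over arcs of length at least $w(x)/U$.

Each original piece is a subtree of one of the $k$ trees. Detach it and position it at its former root. Direct what remains of each tree toward the root, and make that root a sink. Apart from the roots, the cost of this in-forest is the total expense of the moves. ∎

### 4.3 One Round with Short Moves

The moves used for Lemma 4.3 may cross many vertices. We now start again from level $0$, with the in-forest, and keep the sets $S(p)$ small.

Let $A=O(L\cdot\mathrm{cost}(f))$ bound the cost, the total charge and $\sum_p\Delta(p)$ of this state. Call the nodes of its diagram *original*. Set
$$\gamma=L^{-9},\qquad \Lambda=200\gamma^{-3}.$$
A state of level $j$ is *regular* if it has the following properties.

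1. The diagram is an in-forest, and every node that is not original has outflow exactly $m_j$.
2. Every piece of mass $m_i$ satisfies $|S(p)|\le\min\{2i+2,\,2j+1\}\,\Lambda m_i$.
3. At most $1/4$ of the mass of each vertex lies in pieces that are not free.
4. The diagram costs at most $(2j+1)A$, and the total charge is at most $(j+1)L^5A$.

The starting state is regular.

**Lemma 4.4.** *With high probability, a regular state of level $j<J$ can be turned into a regular state of level $j+1$ by operations of total expense at most $L^5A$.*

*Proof.* Write $m=m_j$ and $h=\lceil m/\gamma\rceil$, so that $h\le2m/\gamma$.

**Step 1: Separating the odd flow.** A node with an odd outgoing arc has an odd incoming arc or an odd pile. Link the outgoing arc to an odd incoming arc whenever there is one. This divides the odd arcs into directed paths that start at nonempty piles.

For each path, create a new copy that shares only its last node with the diagram. Transfer flow $m$ to the copy, and transfer one packet to its first node. We call these copies *legs*. All other arcs are now even.

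By property 1, every old node that is not original disappears. The cost therefore grows by at most $A$, and is now some $F\le(2j+2)A$.

**Step 2: Removing rare masses.** In each pile, sort the pieces of mass less than $m$ by decreasing mass and cut them into packets. Call such a packet *rare* if it mixes pieces of different masses, or if the pile has fewer than $L^2$ unmixed packets made of pieces of the same mass. Turn each rare packet into one free piece by moving it along an edge of length zero.

A pile has $O(L^3)$ rare packets, so the expense is $O(L^3F)$. The total charge is now some $Q\le2L^6A$. If a pile still has a piece of mass $m_i<m$, then its pieces of that mass total at least $L^2m$.

**Step 3: Choosing windows.** Each free piece independently chooses one of its nodes as its *handle*, with probability proportional to mass. The piece is also *offered*, independently, with probability $1/2$. The tree path from the handle to the root is its *stem*. Define
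$$\chi(p)=\text{length of the stem}+\frac{\text{weight of }p}{\text{mass of }p}.$$

Consider all legs, and the stems of all free pieces of mass at least $m/L^2$, each without its last node. Cut each of these paths greedily into maximal *blocks* that contain at most $2h$ distinct vertices. Ignore the last block of each path, so that every block has exactly $2h$ vertices.

A block projects to a walk in $G$. The edges by which this walk first enters each vertex form a tree $W$, which we call a *window*. The label $c$ of $W$ is the label of the first node of the block. Then
$$C_W:=\sum_{uv\in W}\big(d(u,c)+d(v,c)\big)\le2\,w(\text{block})+4h\,\ell(\text{block}).$$
The *core* of $W$ consists of its $h$ vertices closest to $c$. Each of them is within distance $C_W/h$ of $c$.

We repeat the random choices until the following three conditions hold.

- (a) The sum of $\mathrm{mass}(p)\chi(p)$ over the free pieces is at most $2Q$.
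- (b) For every window, the offered pieces whose handles are at core vertices have total mass at least $h/4$.
- (c) For every pile and every mass $m_i<m$ that occurs in it, its unoffered pieces of mass $m_i$ total at least $Lm$.

Condition (a) holds with probability at least $1/2$ by Markov's inequality. For (b), a window depends on the handle of at most one piece. Conditioned on that piece, the other pieces contribute independent terms in $[0,m]$ whose means sum to at least $3h/8-m$, by property 3. Since $h/m\ge L^9$, a Chernoff bound gives (b) with high probability. Step 2 and a Chernoff bound give (c).

Divide the blocks of each path into runs of $\gamma^{-2}$ consecutive blocks. From each complete run, retain only a window of least $C_W$. By (a), the retained windows satisfy
$$\sum_WC_W=O(\gamma)(F+L^2Q)=O(A/L).\tag{2}$$

Scan the retained windows by increasing $C_W$. *Select* a window if its core is disjoint from all cores selected earlier. Every retained window $W$ then shares a core vertex with a selected window $W'$ that has $C_{W'}\le C_W$.

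For each selected $W$, list the pieces described in (b) by increasing $\chi$, stopping when their total mass lies in $[2m,3m)$. Let $\chi_W$ be the largest listed value. The unlisted pieces from (b) have total mass at least $h/8$, and each has $\chi\ge\chi_W$. Since the selected cores are disjoint,
$$\sum_{W\text{ selected}}m\chi_W\le16\gamma Q=O(A/L).\tag{3}$$

**Step 4: Forming a packet at each selected window.** The listed pieces may be small and may lie in many different piles. We merge them without changing the mass of any pile.

Fix an Euler tour of each selected window; it has fewer than $4h$ steps. All selected windows are initially *open*. For $i=0,\dots,j-1$, perform the following stage.

In each open window, order the listed pieces of mass $m_i$ by the first visit of the tour to their handles. Scan them in this order, and pair two consecutive unpaired pieces whenever they are at most $4hLm_i/m$ steps apart. At most $m/(Lm_i)+1$ pieces remain unpaired, and we drop them from the list.

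Now view every pair, from all windows together, as an edge between the positions of its two pieces. Decompose this multigraph into edge-disjoint cycles, including loops, and a forest.

- *Cycles.* Orient each cycle. For an edge directed from $p$ to $p'$, delete the root of $p$; since $p$ is free, it stays connected. Join its handle to the handle of $p'$ by a spoke, the part of the tour between them with label $c$, and another spoke. If both handles have the same vertex, join them directly. The merged piece is free and keeps the root, handle and stem of $p'$. It replaces both pieces in the list. Along a cycle, each position loses and gains the same mass.
- *Forest.* Assign each edge to one of its ends so that no position receives two edges. Each window that has a pair in the forest becomes *closed*. It chooses one such pair and keeps the piece at the assigned end.

A window that stays open drops mass less than $jm/L+m\le2m$. It therefore ends with a listed piece of mass $m$. We delete the root of one such piece and attach a new root at its handle.

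A closed window has kept a piece of mass $m_i<m$ at some position $x$. This piece inherited its root from a piece of mass $m_{i'}\le m_i$ that lay at $x$ in Step 3. Complete it to mass $m$ with unoffered pieces of mass $m_{i'}$ from the same pile. This is possible by (c), because $x$ is used by at most one window per stage. Identify the roots of these pieces, and attach a new root at the handle of the kept piece. This adds weight $w(x)$.

Every selected window now has a free piece of mass $m$ rooted at the home node of one of its core vertices. Position this piece at a new node of the diagram, the *station* of the window. Send flow $m$ from the station to the old position along a new copy of the stem. This flow costs $O(m\chi_W)$.

We bound the expense. Within one stage, the tour segments used in a window do not overlap, so they add weight $O(C_W)$. The mass that travels is less than $3m$, and it travels a distance of at most $2\chi_W+4C_W/h+2C_W/U$. Each stage thus has expense $O(C_W+m\chi_W)$ per window, and the same bound covers the trip to the station. The completions add weight at most $LF$ in total. By (2) and (3), the expense of Step 4 is $O(LF+A)$.

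A merge in stage $i$ adds at most $4hLm_i/m+1\le\Lambda m_i$ vertices. A completion or a rare packet adds one vertex to pieces of mass less than $m$. So property 2 still holds for level $j$.

**Step 5: Routing through the stations.** The odd arcs are those of the legs and of the copied stems. Let $W$ be a retained window on one of these paths, and let $y$ be the first node of its block. Take a selected $W'$ with $C_{W'}\le C_W$ that shares a core vertex with $W$.

There is a walk from $y$ to the station of $W'$. It follows $W$ to the common vertex, changes label through two spokes, follows $W'$, and ends with a spoke. Reroute the path from $y$ along this walk and back, using new copies of all nodes except the station. The walk has at most $4h$ vertices, weight $O(C_W)$ and length $O(C_W/U+C_W/h)$. Stations have weight zero, so the detour costs $O(C_W)$. By (2) and (3), the diagram now costs at most $F+O(A/L)\le(2j+3)A$.

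The odd arcs now form internally disjoint directed paths of flow $m$, which we call *segments*. A segment starts at a station or at the first node of a leg, and there is a packet at its start. It ends at a station or an original node, and its interior nodes have no piles. If the packet of a leg was taken to a station, the first node of that leg is an interior node of a segment.

A segment consists of at most two halves of detours, one part of a stem and one part of a leg. A part without a detour has at most $4h\gamma^{-2}+1$ vertices if its path was cut into blocks. Any other stem has at most $(2L+1)\Lambda m/L^2+1$ vertices, by property 2. Hence every segment has at most $\Lambda m/4$ vertices.

**Step 6: Pairing.** While the odd segments contain an undirected cycle, push flow $m$ around it in a direction that does not increase the length. Each segment of the cycle then carries $0$ or $2m$. The remaining odd segments form a forest $\Theta$. Root its trees at ends of segments and apply Lemma 4.2.

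Every segment starts at a nonempty pile. So the forward moves use exactly the upward segments, and they make those segments even.

Consider the lower end $x$ of a downward segment. No forward move takes a packet from $x$. If a segment starts at $x$, then $x$ has a packet. Otherwise its parent arc is its only odd arc, so its pile is odd. In both cases $x$ sends up a path that starts at its own pile. Therefore every pairing path consists of at most two segments.

Each packet thus crosses at most three segments in this step. The resulting pieces have mass $m$ and at most $(2j+2)\Lambda m$ vertices, which gives property 2 for level $j+1$. All new pieces are free, so property 3 also holds.

Every surviving new arc carries $2m$, and only stations can have more than one outgoing arc. Split each station into one copy per outgoing arc. Give each copy either one incoming arc or pieces of total mass $2m$. Now every out-degree is at most one. A component with a directed cycle has no sink and hence no pile, so we delete it. This restores property 1 at no cost.

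The total expense of the round is $O(L^4A)\le L^5A$. Together with (1) and the cost bound in Step 5, this gives property 4. ∎

### 4.4 Proof of Theorem 3

Apply Lemmas 4.1 and 4.3, and then Lemma 4.4 for $j=0,\dots,J-1$. Each round multiplies the total size of the diagram and the pieces by a constant and adds $\tilde O(n)$. Since $J=O(\log n)$, the running time is polynomial.

The total expense is $\tilde O(A)$. In every operation, the resulting piece has $\tilde O(1)$ vertices per unit of mass carried. By (1), the total charge and $\sum_p\Delta(p)$ are both $\tilde O(A)$ at the end.

At level $J$, each tree of the in-forest holds one packet of mass $U$. Let $S_i$ consist of the vertices of the $i$-th packet and the vertex of its position. Let $c_i'$ be the label of that position. Then $G[S_i]$ is connected, $|S_i|=\tilde O(U)$, and
$$\sum_i\sum_{v\in S_i}d(v,c_i')=\tilde O(A).$$
Here the weights of the positions are bounded by the cost of the diagram.

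The masses assign every vertex fractionally to sets $S_i$ that contain it, with total $U$ in each set. By integrality of the transportation polytope, there is a partition of $V$ into sets $P_i\subseteq S_i$ of size $U$.

Let $c_i$ be a vertex of $P_i$ closest to $c_i'$. These centers are distinct. Since $d(c_i,c_i')\le\frac1U\sum_{v\in P_i}d(v,c_i')$, we have
$$\sum_{v\in S_i}d(v,c_i)\le\Big(1+\frac{|S_i|}{U}\Big)\sum_{v\in S_i}d(v,c_i').$$
The clustering therefore costs $\tilde O(A)=\tilde O(\mathrm{cost}(f))$. ∎

## 5 Conclusion and Open Problems

We have shown that in the overlapping model, connectivity, an exact number of centers and exactly equal populations can be imposed together at a polylogarithmic loss. The natural next question is how far the exponent can be lowered; the lower bound of Remark 1 is $\Omega(\log n)$.

Our rounding relies on equal populations and on the freedom to move the centers. It does not cover the assignment version with prescribed centers and individual capacities, nor capacities with slack. It would also be interesting to bound the number of clusters that share a vertex when the comparison is with the best disjoint solution.

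## A Proof of Lemma 3.1

We use the following rounding theorem of [CHKS10], which is also the common-sink case of [GH26, Theorem 1.1].

> Consider an undirected graph with node weights and edge lengths. Suppose that each of $s$ requests sends a unit flow to a common root, and that each of these flows puts at most $x_z$ on every node $z$. Then one can find in polynomial time one path per request such that the weight of their union plus the sum of their lengths is at most $O(\log 2s)$ times the sum of $\sum_zw(z)x_z$ and the lengths of the flows.

Delete every node that has no path to $\rho$ with $\text{weight}/C+\text{length}/r\le2$. The $q$ short paths in the assumed subgraph survive. So the following linear system is feasible, and we solve it:

- Each $t\in X$ sends to $\rho$ a flow of value $y_t\in[0,1]$ and length at most $ry_t$.
- Each of these flows puts at most $x_z$ on every node $z$.
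- $\sum_ty_t\ge q$ and $\sum_zw(z)x_z\le C$.

Let $\lambda=1+\frac12+\dots+\frac1{|X|}$. For some $s$, the $s$-th largest value $y_t$ is at least $q/(s\lambda)$. In particular, $s\ge q/\lambda$.

Scale the flows of these $s$ members to value $1$, multiply $x$ by $s\lambda/q$, and multiply all lengths by $C\lambda/(qr)$. The fractional cost is then at most $2Cs\lambda/q$. The rounding theorem gives a subgraph of weight $O(\log^2n)\,Cs/q$. In the original lengths, $s'=\lceil s/2\rceil$ members lie within distance $O(r\log n)$ of $\rho$ in this subgraph. Take a shortest-path tree for them. If $s'\le3q$, return it.

Otherwise, attach the members to the tree as leaves. Working from the leaves upwards, divide the tree into edge-disjoint subtrees that each hold between $q$ and $3q$ members. There are at least $s'/(3q)$ subtrees, and each node lies below the top of at most one of them. So some subtree has weight $O(\log^2n)\,C$, not counting its top node. Return this subtree together with a path from its top to $\rho$ of weight at most $2C$ and length at most $2r$. ∎

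## B Proof of Lemma 4.1

Join two vertices $u\ne v$ whenever $f$ uses an edge between some $(u,c)$ and $(v,c)$. Each unit of supply reaches a sink in its own component of this graph. Hence the size of every component is a multiple of $U$, and so of $\eta$. Take a rooted spanning tree of each component. For each tree edge, fix a corresponding network edge used by $f$.

Process the vertices from the leaves upwards. When we reach $u$, each child has deposited a parcel of its own mass, of size in $[\eta,2\eta)$, at some node with vertex $u$. We then do the following.

1. At each node $x=(u,c)$ that holds deposits, arrange the parcels in a row. Cut off pieces of mass $\eta$ until a remainder in $[\eta,2\eta)$ is left. These pieces are positioned at $x$, and the remainder goes to the home node of $u$.
2. If $u$ has a parent, send a parcel of $u$'s own mass through at most one spoke and then across the fixed edge. Choose its size in $[\eta,2\eta)$ so that a multiple of $\eta$ remains at the home node. At a root, a multiple of $\eta$ remains automatically.
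3. Arrange the remainders in a row, followed by the rest of $u$'s own mass, and cut the row into pieces of mass $\eta$. Position them at the home node. Make each one free by attaching a new root through an edge of length zero.

The tree of a piece consists of the routes taken by its mass. Each piece meets $O(1)$ parcels, and each parcel meets $O(1)$ pieces. So every tree has $O(1)$ nodes. Every network edge appears in $O(1)$ trees, and every node appears $O(1)$ times as a non-root node.

The edges used either carry flow at least $1$ in $f$, or are spokes at nodes $x$ of its support and have length at most $2w(x)$. The total charge and $\sum_p\Delta(p)$ are therefore $O(\mathrm{cost}(f))$. Only parcels enter pieces that are not free, and each vertex sends at most one parcel, of mass less than $2\eta\le1/4$.

It remains to adjust the flow. If a parcel crossed its fixed edge in the direction of $f$, subtract its mass from the flow there. Compensate every other movement by adding flow in the opposite direction. Each node of positive weight gains at most one outgoing arc, along its spoke, and the cost remains $O(\mathrm{cost}(f))$.

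All supplies and demands are now multiples of $\eta$. A basic minimum-length flow on the same arcs has values that are multiples of $\eta$, and its support is a forest. This is the required diagram. ∎
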